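# Shapley Meets Placebo: When Ineffective Ads Identify Attribution in a Hidden Conversion Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovian attribution metrics, such as the counterfactual adjusted Shapley value, presume that the analyst sees the user state on which ads are targeted. We study the case in which this state is hidden and the targeting policy is unknown, and we give conditions under which ads with no effect identify the effect of all the others. First, almost every finite funnel in which each state has some ineffective ad is determined by its observational log, among funnels with this property and no more states. The analyst need not know which ads are ineffective. If there are at least two states, arrivals and transitions are unrestricted, and one state lacks such an ad, then the total lift is almost never identified. Second, on an arbitrary state space, a ghost-ad holdout on one channel identifies the Shapley value of every channel. This requires that user states are persistent, that the no-ad probability is bounded below, and that the odds of the ghost ad determine the targeting of the other channels. It requires no rank or completeness condition. If that dependence is analytic and journeys end at a geometric rate, then $O(\varepsilon^{-C}\log n)$ journeys give accuracy $\varepsilon$ for all $n$ channels, with $C$ independent of the state space. We show that persistence, the targeting condition and analyticity cannot be dropped.

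**Key words:** Online advertising, attribution, Shapley value, hidden Markov model, ghost ads, identification

## 1. Introduction

Online ads are aimed at the users who seem most likely to buy. This makes them valuable, and it also makes them hard to evaluate. A user who sees an ad and then converts may have been persuaded by it, or the platform may have noticed that she was about to convert. Large field experiments show that confusing the two can distort measured returns badly (Blake et al. 2015, Gordon et al. 2019). The difficulty is greatest for *attribution*, since the credit due to one channel depends on what would have happened under many combinations of the others. Few advertisers can experiment with every channel.

Singal et al. (2022) give attribution an axiomatic basis. They model the user as a Markov chain whose state determines both the ad she receives and her response to it, and they derive a Shapley value that adjusts for the counterfactual. Their analyst observes the state. When they turn to data, they point out that exposure may be endogenous and that users labeled "unaware" may already know the product. They leave these estimation issues open.

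This paper asks when attribution can be recovered if the state that drives targeting is never observed. Our answer rests on an object from their axioms, the *null player*. An ad that has no effect is still targeted, so its appearance measures the user's state without changing her course.

### 1.1. Related literature

**Attribution.** Dalessandro et al. (2012) and Du et al. (2019) apply the value of Shapley (1953) to incremental conversions, adjusting for observed covariates. Abhishek et al. (2012) fit a hidden Markov funnel. Johnson et al. (2017) introduce *ghost ads*, which are impressions that are logged but withheld, and Hill et al. (2015) use unviewable impressions similarly. In those two works the withheld impressions are controls for their own campaign. Here they serve channels on which no experiment is run.

**Hidden confounding.** An ineffective ad is a negative control (Lipsitch et al. 2010). Identification from proxies of a hidden confounder was developed by Kuroki and Pearl (2014) and Miao et al. (2018). Dynamic versions are due to Hu and Shum (2012), Tennenholtz et al. (2020), Nair and Jiang (2021), Bennett and Kallus (2021) and Miao et al. (2022). They use observations beyond the actions, together with rank, completeness or bridge-function conditions on the hidden state. Our Theorems 2 and 3 use neither. Closest to our Theorem 1 is Miao et al. (2023), who identify a static model when at least half of the confounded treatments are null, without knowing which. In a funnel we need one null ad per state, and every channel may be effective somewhere.

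**Other works.** The ambiguity of hidden chains under a change of basis is classical (Blackwell and Koopmans 1957, Gilbert 1959). Removing it in a finite chain by inverting a transition matrix goes back to Petrie (1969); Shaw et al. (2026) give a recent controlled version. Our identity (6) is a form of this device that does not refer to the number of states. Its continuous-time relative is the fact that a Cox process determines the law of its intensity (Last and Penrose 2017). We also use the g-formula of Robins (1986), and one lower bound follows the chain construction of Hu and Wager (2023).

### 1.2. Our approach and contributions

First, we treat finite funnels with no experiment (Theorem 1). Suppose that every state has a null ad. For almost all parameter values, no other funnel with this property and at most as many states has the same log. Given the number of states and a lower bound on action probabilities, attribution can then be estimated at the parametric rate. For unrestricted funnels with at least two states the condition is also necessary, again outside a null set.

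Second, we allow any state space, so that the funnel itself may be impossible to recover. One action that is null everywhere, such as a ghost ad, identifies the attribution of all channels (Theorem 2). We assume that states persist when no ad is shown, that this happens with probability bounded below, and that the odds of the ghost ad determine how the other channels are targeted.

Third, if this last dependence is analytic and journeys end at a geometric rate, we give an estimator with polynomial sample size and running time (Theorem 3). The bound involves no number of states, singular value or separation between states. Its exponent is large, and we show that it must grow with the length of journeys.

**Outline.** Section 2 presents the model, and Section 3 explains why logs alone are insufficient. Sections 4 and 5 contain the main results. Section 6 examines the assumptions, and Section 7 concludes. Full proofs are in the appendices.

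## 2. Model

### 2.1. Hidden Markovian model of user behavior

We use the model of Singal et al. (2022), with a hidden and possibly infinite state space. We call its primitives a *funnel*.

**State space and arrivals.** The transient states form a standard Borel space $\mathbb S$. There are two absorbing states, conversion $c$ and quit $q$. The initial state has law $\lambda$ on $\mathbb S$.

**Actions and transitions.** The actions are $\mathbb A=\{0\}\cup\mathcal N$, where $0$ is the no-ad action and $\mathcal N=\{1,\dots,n\}$ is the set of ads, or channels. In state $s$, action $a$ is taken with *propensity* $\beta^a(s)$. The next state then has law $P^a(s,\cdot)$ on $\mathbb S\cup\{c,q\}$. For $a\in\mathcal N$, the pair $(s,a)$ is *null* if $P^a(s,\cdot)=P^0(s,\cdot)$.

ASSUMPTION 1 **(Absorption).** *The journey ends in $c$ or $q$ with probability one.*

We maintain this assumption throughout.

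**Observations.** A journey is $(S_1,a_1,\dots,S_\tau,a_\tau,o)$, with outcome $o\in\{c,q\}$. The analyst sees only the *record* $(a_1,\dots,a_\tau,o)$. We call the law of the record the *log*. Records of different users are independent.

For bounded measurable $f$ on $\mathbb S$, define
$$M_af(s)=\beta^a(s)\int_{\mathbb S}f(s')P^a(s,ds'),\qquad c_a(s)=\beta^a(s)P^a(s,\{c\}),\qquad q_a(s)=\beta^a(s)P^a(s,\{q\}).$$
A converting record has probability
$$\lambda M_{a_1}\cdots M_{a_{\tau-1}}c_{a_\tau},\tag{1}$$
and a quitting record has $q_{a_\tau}$ in place of $c_{a_\tau}$. For $Z\subseteq\mathbb A$, the symbols $M_Z$, $c_Z$ and $\beta^Z$ denote sums over $a\in Z$. Operator norms refer to the supremum norm. A function placed in a product of operators acts by multiplication.

### 2.2. Model discussion

The state contains everything that affects future behavior or future targeting, including the platforms' private signals. None of $\lambda$, $\beta$ and $P^a$ is known. The model does assume that the primitives are constant over time and that the end of a journey is recorded.

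### 2.3. The attribution problem

For disjoint $X,Y\subseteq\mathbb A$, consider the following intervention. An action is drawn from $\beta$ as usual. It is served if it lies in $X$, and it is replaced by the no-ad action if it lies in $Y$. Otherwise the user quits. Let $V(X,Y)$ be the resulting conversion probability.

The value of running only the channels in $X\subseteq\mathcal N$ is $v(X)=V(X,\mathbb A\setminus X)$. The Shapley value of channel $a$ is
$$\phi^a=\mathbb E\,[v(X\cup\{a\})-v(X)],\tag{2}$$
where $X$ is the set of predecessors of $a$ in a uniformly random order of $\mathcal N$. These values sum to the *total lift* $v(\mathcal N)-v(\emptyset)$. The aggregated counterfactual adjusted Shapley value (CASV) of Singal et al. (2022) is
$$\psi^a=\mathbb E\,[V(X\cup\{a\},\emptyset)-V(X,\{a\})],\tag{3}$$
with a uniformly random order of $\mathbb A$. For finite $\mathbb S$, their state-specific CASV is the same expression with state-action pairs as players.

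A quantity is *identified* in a class of funnels if any two members with the same log agree on it.

## 3. Limitations of observational logs

Let $\mathbb S$ be finite, and let $U$ be an invertible matrix with $U\mathbf 1=\mathbf 1$. The substitution
$$\tilde\lambda=\lambda U^{-1},\qquad \tilde M_a=UM_aU^{-1},\qquad \tilde c_a=Uc_a,\qquad \tilde q_a=Uq_a\tag{4}$$
leaves (1) unchanged. If the new entries are nonnegative, they define a funnel with propensities $\tilde\beta^a=U\beta^a$.

**Example 1 (Targeting or persuasion).** There is one ad, and the states are cold and hot. A hot user sees the ad with probability $1/2$. Whatever she sees, she stays hot with probability $0.9$ and otherwise converts.

In the first funnel, 90% of users arrive cold. Cold users see no ads. They stay with probability $0.9$, turn hot with probability $0.05$, and otherwise quit. The ad does nothing, and $v(\mathcal N)=v(\emptyset)=0.55$.

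Now apply (4), where $U$ has rows $(0.9,0.1)$ and $(0,1)$. Everyone arrives cold. A cold user sees the ad with probability $0.05$, after which she is certain to convert eventually. Without it she stays, converts or quits in the proportions $180:1:9$, so $v(\emptyset)=0.1$. The log is the same, but the Shapley value of the ad has moved from $0$ to $0.45$.

Such ambiguity is the rule. Call a finite funnel *positive* if all its arrival, action and transition probabilities are positive.

PROPOSITION 1 **(Mixing two states).** *Consider a positive funnel and states $i\ne j$. When no ads are shown, let $h(s)$ be the conversion probability from $s$ and $\mu_i$ the expected number of visits to $i$. For small $|t|$, applying (4) with $U=I+te_i(e_j-e_i)^\top$ gives a positive funnel with the same log, and*
$$\frac{d}{dt}\Big|_{t=0}\tilde v(\emptyset)=\mu_i\Big(1-\frac{\beta^0(j)}{\beta^0(i)}\Big)\big(h(i)-h(j)\big).\tag{5}$$
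*Null pairs at states other than $i$ remain null. So does $(i,a)$, if $a$ is null at both $i$ and $j$ and $\beta^a/\beta^0$ agrees at these two states.*

Since $v(\mathcal N)$ is observed, the total lift moves whenever two states differ both in exposure and in their tendency to convert unaided.

## 4. Null players in finite funnels

In this section all propensities are positive. A finite funnel is *covered* if every state has at least one null ad. For instance, an introductory e-mail may do nothing for a user who is ready to buy, and a discount may do nothing for one who has never heard of the product.

A *layout* on $m$ states consists of a directed graph containing all self-loops, a set of entry states from which every state can be reached, and a set of pairs declared null. A funnel has this layout if the following hold:

- The support of $\lambda$ is the set of entry states.
- The support of each $P^a(s,\cdot)$ consists of $c$, $q$ and the out-neighbors of $s$.
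- The declared pairs are null.

These funnels form a relatively open polytope, and "almost every" refers to Lebesgue measure on it. Funnels without backward transitions are included. The analyst does not know the layout.

THEOREM 1 **(Null players identify the funnel).** *Fix a layout on $m$ states. The following statements hold for almost every funnel $\mathcal M$ with this layout.*

*(a) Any covered funnel with at most $m$ states and the same log as $\mathcal M$ equals $\mathcal M$, up to a relabeling of states.*

*(b) Suppose that $\mathcal M$ is covered, and that $m$ and a positive lower bound on its propensities are known. From $K$ records, one can estimate its primitives, its Shapley values, and its aggregated and state-specific CASVs with error $O_P(K^{-1/2})$, up to a relabeling of states.*

*(c) Suppose that $m\ge2$, that the layout allows all arrivals and transitions, and that some state has no declared null ad. Then $\mathcal M$ lies on a curve of funnels with the same layout and the same log, along which the total lift is strictly monotone.*

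*Proof sketch.* Any competitor arises from (4), so each of its states is a signed combination of the true states. If ad $a$ is null at that state, the combination annihilates a matrix pencil with $m$ rows and $m+2$ columns. For generic parameters, the only such combinations are single states at which $a$ is truly null. Hence $U$ is a permutation. Part (c) follows from Proposition 1. Appendix B gives the details. □

For unrestricted layouts, one null ad per state is therefore the exact condition. Part (a) does not assume that $\mathcal M$ is covered, so for almost every funnel the log also reveals whether the condition holds. A positive covered funnel can have uncovered twins, but by (a) these form a null set within their own layouts.

## 5. One holdout on an arbitrary state space

Theorem 1 recovers the whole funnel, and its constants depend on that funnel. We now place no limit on the state space and estimate attribution directly.

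### 5.1. Assumptions

ASSUMPTION 2 **(Inert action).** *There is a known nonempty set $G\subseteq\mathcal N$ with $P^g=P^0$ for all $g\in G$. Moreover, $\beta^0\ge b$ for some $b>0$.*

An advertiser creates such an action by withholding a random fraction of one channel's impressions and recording them as $g$. Later targeting must treat them as no-ad periods. We define the *score* of a state as
$$r(s)=\big(\beta^g(s)/\beta^0(s)\big)_{g\in G}.$$
The score is not observed.

ASSUMPTION 3 **(Persistence).** *The states can be divided into measurable stages $1,\dots,d$ so that the no-ad action never lowers the stage and, for some $\gamma>0$ and all $s$,*
$$P^0(s,\{s\})\ \ge\ P^0(s,\{\text{other states in the stage of }s\})+\gamma .$$

This holds with $d=1$ if no-ad self-loop probabilities are uniformly above $1/2$. It also holds in any finite funnel with positive no-ad self-loops and no backward transitions. The four-state funnel fitted by Singal et al. (2022) is of the second kind, and most of its self-loop probabilities exceed $0.9$. The assumption places no restriction on what the ads do. It does exclude a state that contains a deterministic clock.

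ASSUMPTION 4 **(Common score).** *Each propensity $\beta^a(s)$ is an unknown measurable function of $r(s)$.*

**Example 2 (Bidding on intent).** Suppose that all channels target on a hidden intent level $\theta(s)$, and that the odds of the tested channel are strictly increasing in $\theta$. Then Assumption 4 holds with $|G|=1$. The response to ads may depend on the whole state, and $\theta(S_t)$ need not be Markov. In a finite funnel, the assumption holds whenever the states have distinct scores.

### 5.2. Characterization

THEOREM 2 **(An inert action reveals the score).** *In the class of funnels satisfying Assumptions 1–3 with a given $G$, on arbitrary state spaces, the law of the scored record*
$$(r(S_1),a_1,\dots,r(S_\tau),a_\tau,o)$$
*is identified. In the subclass satisfying Assumption 4, every $V(X,Y)$ is identified, and hence so are all $\phi^a$ and $\psi^a$.*

*Proof sketch.* Inertness gives $M_g=r_gM_0$. An inert ad thus multiplies by the score, but it also lets one period pass. We undo that period with a geometric series:
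$$M_g\sum_{j<J}(I-M_0)^j=r_g\big(I-(I-M_0)^J\big)\longrightarrow r_g\qquad(J\to\infty).\tag{6}$$
Persistence makes the series converge. Its coefficients do not depend on the funnel, so inserting it in (1) expresses any joint moment of the scores through the log. With the scores known, we use
$$V(X,Y)=\mathbb E\Big[\mathbb I_{\{o=c\}}\prod_{t\le\tau}\Big(\mathbb I_{\{a_t\in X\}}+\mathbb I_{\{a_t=0\}}\frac{\beta^Y(S_t)}{\beta^0(S_t)}\Big)\Big].\tag{7}$$
See Appendix C. □

If the states have distinct scores, the scored record is the full journey. The log then contains everything that Singal et al. (2022) assume the analyst can see.

### 5.3. Algorithm

Let $G=\{g\}$, and suppose that $r$ lies in a known interval $[r_-,r_+]$ with $r_-<r_+$. Let $x=\alpha r+\alpha'$, where $\alpha>0$, map this interval onto $[-1,1]$. For $R>1$, let $E_R$ be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $R$.

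ASSUMPTION 5 **(Geometric exit and analytic targeting).** *For some $\kappa>0$, we have $P^a(s,\mathbb S)\le1-\kappa$ for all $s$ and $a$. Moreover, $\beta^a(s)/\beta^0(s)=f_a(x(s))$, where the unknown links $f_a$ are real on $[-1,1]$, analytic on $E_R$, and satisfy $\sum_{a\in\mathbb A}|f_a|\le B$ there.*

This implies Assumption 4 and $\beta^0\ge1/B$. It covers multinomial logit targeting on a bounded intent level, provided that the tested channel has a nonzero slope. In that case each link is a multiple of a power of $r$, and $r_->0$.

THEOREM 3 **(Sample size free of the state space).** *Suppose that Assumptions 2, 3 and 5 hold with $|G|=1$ and known constants $\gamma,d,\kappa,B,R,r_-,r_+$. There is a number $C$, depending only on these constants, with the following property. For $\varepsilon,\delta\in(0,1/2]$, an algorithm that uses*
$$\big\lceil\varepsilon^{-C}\log(2n/\delta)\big\rceil$$
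*records estimates all $\phi^a$ and $\psi^a$ to within $\varepsilon$, with probability at least $1-\delta$. Its number of arithmetic operations is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

Fix $X$, $Y$ and a horizon $H$. For a function $p$ on $[-1,1]$, define
$$\nu(p)=\sum_{t=0}^{H-1}\lambda M_{\mathbb A}^t\,p(x)\beta^0,\qquad \nu_Y(p)=\sum_{t=0}^{H-1}\lambda M_{\mathbb A}^t\,p(x)\beta^Y,$$
$$V_H(p)=\sum_{t=0}^{H-1}\lambda\big(M_X+p(x)M_0\big)^t\big(c_X+p(x)c_0\big).$$
With $f=\sum_{a\in Y}f_a$, we have $\nu_Y(p)=\nu(pf)$, and $V_H(f)$ approximates $V(X,Y)$. Let $T_k$ denote the Chebyshev polynomials. Call a real polynomial $p=\sum_kp_kT_k$ *admissible* if $|p_k|\le2BR^{-k}$ for all $k$.

---
**Algorithm 1** Estimating $V(X,Y)$ from records

1. Choose $H$ and $L$ of order $\log(1/\varepsilon)$, as in Appendix D.
2. Estimate $\nu(T_k)$ and $\nu_Y(T_k)$ for $k\le2L$, by inserting empirical frequencies into the expansion of Lemma 2.
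3. Using $2T_jT_k=T_{j+k}+T_{|j-k|}$, find an admissible $p$ of degree at most $L$ that minimizes $\max_{j\le L}|\hat\nu(T_jp)-\hat\nu_Y(T_j)|$.
4. Return the estimate of $V_H(p)$ given by Lemma 2.
---

Three infinite sums are involved: the series (6), the expansion of the link, and the sum over periods. Truncating them separately would multiply three logarithms in the exponent of the sample size. Lemma 2 truncates the first two jointly across all periods, so that only $O(\log(1/\varepsilon))$ periods of each record are read.

## 6. Role of the assumptions

THEOREM 4 **(Limits).**

*(a) If $\gamma=0$ is allowed in Assumption 3, the total lift is not identified under Assumptions 1–4, even with two states.*

*(b) Consider a positive funnel satisfying Assumptions 2 and 3. Suppose that two states have the same score, but differ both in $\beta^0$ and in their no-ad conversion probability. Then another funnel satisfying Assumptions 1–3 has the same log and a different total lift.*

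*(c) Fix $k\ge1$, and replace analyticity in Assumption 5 by a suitable constant bound on the links and their first $k$ derivatives. Estimating the Shapley values to within $\varepsilon$ with probability $2/3$ can then require $\exp(\Omega(\varepsilon^{-1/(2k+1)}))$ records.*

*(d) Fix $\kappa\le1/2$. Under the assumptions of Theorem 3, the same task can require $\Omega(\varepsilon^{-1/(3\kappa)})$ records, even if all propensities are known constants.*

The proof is in Appendix E. Part (d) concerns an advertiser who randomizes every channel. On an unrestricted state space, a polynomial bound whose exponent depends on the horizon is the most that even this advertiser can obtain.

## 7. Conclusions and further research

Under the conditions above, Markovian attribution does not require an observed state. In a generic finite funnel of known size, it suffices that each state is immune to some ad. In a persistent funnel of any size, one holdout suffices if the channels are targeted on the score that it reveals.

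Several questions remain. We have not optimized the exponent in Theorem 3 or tested Algorithm 1 on data. Our null ads are exactly null, and a sensitivity analysis for nearly null ads would be useful. Finally, Theorem 1(c) concerns unrestricted layouts. In a known sparse layout, forbidden transitions may replace some null ads, and the exact trade-off is open.

## Appendix A: Proof of Proposition 1

Positivity holds for small $|t|$ by continuity. Write $\bar M_a=[M_a\ \ c_a\ \ q_a]$, an $m\times(m+2)$ matrix. The pair $(s,a)$ is null exactly when row $s$ of $\bar M_a$ is proportional to row $s$ of $\bar M_0$. The substitution (4) replaces $\bar M_a$ by $U\bar M_a\,\mathrm{diag}(U^{-1},1,1)$. Right multiplication preserves proportionality. Left multiplication changes only row $i$, into $(1-t)(\text{row }i)+t(\text{row }j)$. This proves both claims about null pairs.

Write the new no-ad conversion probabilities as $Uf$, so that $\tilde v(\emptyset)=\lambda f$. With $\circ$ denoting the entrywise product, they solve
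$$(U\beta^0)\circ(Uf)=U(M_0f+c_0).$$
Direct expansion gives
$$(U\beta^0)\circ(Uf)=U(\beta^0\circ f)-t(1-t)\big(\beta^0(i)-\beta^0(j)\big)\big(f(i)-f(j)\big)e_i .$$
Since $Ue_i=(1-t)e_i$, we may cancel $U$ and divide by $\beta^0$ to obtain
$$f=P^0f+P^0(\cdot,\{c\})+t\Big(1-\frac{\beta^0(j)}{\beta^0(i)}\Big)\big(f(i)-f(j)\big)e_i,$$
where $P^0$ acts on $\mathbb S$. At $t=0$ the solution is $f=h$. Differentiating and using $\lambda(I-P^0)^{-1}e_i=\mu_i$ gives (5). □

## Appendix B: Proof of Theorem 1

Let $Z_a$ be the set of states at which the layout declares $a$ null. Let $\Gamma$ have rows $\lambda M_0^k$, and let $\Xi$ have columns $M_0^kc_0$, for $0\le k<m$. We use two conditions.

**(R1)** The matrices $\Gamma$ and $\Xi$ are invertible.

**(R2)** For each ad $a$, the ratios $\rho_s=\beta^a(s)/\beta^0(s)$ are distinct. Moreover, for every $(u,u')\ne0$, the rows of $\bar M_0$ indexed by $Z_a$, together with the rows of $u\bar M_a-u'\bar M_0$ indexed by its complement, are linearly independent.

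**Step 1: The conditions hold almost everywhere.** Each requirement fails on an algebraic subset of the affine hull of the parameter polytope. For the independence requirement, we allow $(u:u')$ to range over the complex projective line. We then use the fact that the projection of a Zariski closed subset of $\mathbb C^N\times\mathbb P^1$ to $\mathbb C^N$ is Zariski closed (Cox et al. 2015, Chapter 8). It therefore suffices to find, for each requirement separately, one point of the affine hull where it holds. This is clear for the ratios. For the others, take uniform propensities.

For $\Xi$, take $M_0$ diagonal with distinct entries and $c_0>0$. Then $\Xi$ is a scaled Vandermonde matrix.

For $\Gamma$, take a spanning forest of the graph whose roots are the entry states. Let $M_0$ have distinct diagonal entries $d_s$, positive entries on the forest edges, and zeros elsewhere. A right eigenvector $y$ for $d_s$ is obtained by setting $y_s=1$ and
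$$y_i=M_0(i,j)\,y_j/(d_s-d_i)$$
for each edge $(i,j)$ on the path from the root to $s$, with $y=0$ off this path. The path contains exactly one entry state, so $\lambda y\ne0$. In this eigenbasis, $\Gamma$ is again a scaled Vandermonde matrix.

For independence, let row $s$ of $P^0$ be $(y_se_s^\top,\,1-y_s,\,0)$. For $s\notin Z_a$, let row $s$ of $P^a$ be $(y'_se_s^\top,\,0,\,1-y'_s)$. Choose $y_s,y'_s\in(0,1)$ with distinct ratios $y'_s/y_s$. Among the first $m$ coordinates, the row indexed by $s$ is supported on coordinate $s$. This entry vanishes for at most one $s$, and that row has a nonzero entry among its last two coordinates. The rows are therefore independent.

**Step 2: A competitor is nearly a change of basis.** Fix $\mathcal M$ satisfying (R1) and (R2), and fix $b>0$. Let $\tilde{\mathcal M}$ be covered, with at most $m$ states and all propensities at least $b$. Let $\eta$ be the largest difference between the two probabilities of a record of length at most $2m$. We take $\eta$ small, and implied constants depend only on $\mathcal M$ and $b$.

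By (1), the entries of $\Gamma\Xi$, $\Gamma M_a\Xi$, $\Gamma c_a$, $\Gamma q_a$ and $\lambda\Xi$ are probabilities of such records. Hence $\tilde\Gamma\tilde\Xi=\Gamma\Xi+O(\eta)$ has a bounded inverse, and $\tilde{\mathcal M}$ has exactly $m$ states. The entries of $\tilde\Gamma$ and $\tilde\Xi$ lie in $[0,1]$, so these two matrices also have bounded inverses.

Put $U=\tilde\Xi\,\Xi^{-1}$. Then $U$ and $U^{-1}$ are bounded, and $\tilde\Gamma^{-1}\Gamma=U+O(\eta)$. Comparing the other four arrays gives
$$\tilde M_aU=UM_a+O(\eta),\quad \tilde c_a=Uc_a+O(\eta),\quad \tilde q_a=Uq_a+O(\eta),\quad \tilde\lambda U=\lambda+O(\eta).\tag{8}$$
Every funnel satisfies $(I-M_{\mathbb A})\mathbf 1=\sum_a(c_a+q_a)$. With (8), this yields $(I-M_{\mathbb A})(U^{-1}\mathbf 1-\mathbf 1)=O(\eta)$. By absorption $I-M_{\mathbb A}$ is invertible, so $U\mathbf 1=\mathbf 1+O(\eta)$.

**Step 3: The change of basis is nearly a permutation.** Fix a state $i$ of $\tilde{\mathcal M}$ and an ad $a$ that is null there. Let $y$ be row $i$ of $U$, and put $u=\tilde\beta^0(i)$ and $u'=\tilde\beta^a(i)$. Nullity and (8) give
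$$y\,(u\bar M_a-u'\bar M_0)=O(\eta).$$
For $s\in Z_a$, row $s$ of this pencil is $u\rho_s-u'$ times row $s$ of $\bar M_0$. By (R2) and the compactness of $[b,1]^2$,
$$y_s=O(\eta)\quad(s\notin Z_a),\qquad y_s(u\rho_s-u')=O(\eta)\quad(s\in Z_a).$$
The $\rho_s$ are distinct and $u\ge b$, so $|u\rho_s-u'|$ is bounded below for all but at most one $s$. Thus all but one coordinate of $y$ are $O(\eta)$. Since $y\mathbf 1=1+O(\eta)$, the row $y$ is a standard unit vector up to $O(\eta)$.

Different rows give different unit vectors, because $U^{-1}$ is bounded. After relabeling, $U=I+O(\eta)$. By (8), the two funnels have the same $\lambda$ and $\bar M_a$ up to $O(\eta)$. The same is then true of $\beta^a=\bar M_a\mathbf 1$ and of $P^a$.

**Step 4: Conclusion.** For (a), take $\eta=0$ and let $b$ be the smallest propensity of the competitor.

For (b), consider the compact set of covered $m$-state parameter values with propensities at least the known bound. Steps 2 and 3 apply to all of them, since absorption of the competitor was not used. Choose one that minimizes the largest deviation from the empirical frequencies of records of length at most $2m$. The truth is feasible, so $\eta=O_P(K^{-1/2})$. Each attribution is a rational function of the primitives with no pole at $\mathcal M$, because every action has a positive exit probability at every state. The attributions therefore inherit this rate.

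For (c), apply Proposition 1 with $i$ a state that has no declared null ad and any $j\ne i$. The layout is preserved. We have $\mu_i>0$, and almost everywhere $\beta^0(i)\ne\beta^0(j)$ and $h(i)\ne h(j)$. Hence (5) is nonzero. □

## Appendix C: Proof of Theorem 2

LEMMA 1. *Under Assumptions 2 and 3, $\|(I-M_0)^J\|\le(2/\gamma)^{d-1}\rho^J$, where $\rho=1-b\gamma/2$.*

*Proof.* Let $w(s)=(\gamma/2)^{\mathrm{stage}(s)}$, and suppose that $|f|\le w$. Under the no-ad action at $s$, let $p$ be the probability of staying at $s$, and let $p'$ be the probability of moving to another state in the same stage. States in later stages have weight at most $(\gamma/2)w(s)$. Therefore
$$|(I-M_0)f(s)|\le\big(1-\beta^0(s)p+\beta^0(s)p'+\beta^0(s)\gamma/2\big)w(s)\le\rho\,w(s).$$
Iterate, and use $\sup w/\inf w\le(2/\gamma)^{d-1}$. □

**Step 1: Scores.** By Lemma 1, the convergence in (6) holds in operator norm. Fix a converting record $(a_1,\dots,a_t,c)$ and multi-indices $k_1,\dots,k_t$. On the event that this record occurs, the expectation of $\prod_i r(S_i)^{k_i}$ is
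$$\lambda\,r^{k_1}M_{a_1}\,r^{k_2}M_{a_2}\cdots r^{k_t}c_{a_t}.$$
Replace each factor $r_g$ by the left side of (6). By (1), the result is a finite combination of record probabilities, with integer coefficients that do not depend on the funnel. It converges to the displayed moment as $J\to\infty$. The same holds for quitting records.

Two funnels with the same log thus have the same moments of the scores on every record. The scores are bounded, so by the Weierstrass theorem the moments determine their joint law. By Assumption 1, finite records carry all the probability.

**Step 2: Values.** Under the intervention $(X,Y)$, the kernel on $\mathbb S$ is $Q=M_X+(\beta^Y/\beta^0)M_0$. Hence
$$V(X,Y)=\sum_{t\ge0}\lambda Q^t\big(c_X+(\beta^Y/\beta^0)c_0\big).$$
Expanding these nonnegative terms over action sequences gives (7). Under Assumption 4, almost surely on $\{\tau\ge t\}$,
$$\beta^a(S_t)=\mathbb P\big(a_t=a\mid \tau\ge t,\ r(S_t)\big).$$
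The right side of (7) is therefore determined by the law of the scored record. Formulas (2) and (3) complete the proof. □

## Appendix D: Proof of Theorem 3

Here $C$ denotes constants that depend only on those listed in the theorem, and it may change from line to line. Put $B_1=2B/(1-1/R)$, which bounds $\sum_k|p_k|$ for admissible $p$.

Fix $X$ and $Y$. A *prefix probability of length $t$* is a number $\lambda M_{Z_1}\cdots M_{Z_t}e$, where each $Z_i\in\{\{0\},\{g\},X,\mathbb A\}$ and $e\in\{\beta^0,\beta^Y,c_0,c_X\}$. It is the probability of an event that can be checked from the first $t+1$ periods of a record. There are at most $4^{t+2}$ of length at most $t$.

LEMMA 2. *Let $h\ge H$ and $\xi\in(0,1/2)$. Let $\Phi$ be $\nu(T_k)$ or $\nu_Y(T_k)$ with $k\le h$, or $V_H(p)$ with $p$ admissible. For some integer $\Lambda\le C(h+\log(1/\xi))$, there is a linear combination of prefix probabilities of length at most $C\Lambda$ that is within $\xi$ of $\Phi$. Its coefficients do not depend on the funnel, have absolute sum at most $C^\Lambda$, and can be computed in $C^\Lambda$ operations.*

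*Proof.* We embed $\Phi$ in a power series in $z$ whose value at $z=1$ is $\Phi$.

**Step 1: A series for the score.** Put $u=R^{-1/3}$ and $z_0=\min(R^{1/3},\rho^{-1/2})>1$, with $\rho$ from Lemma 1 and $b=1/B$. Define
$$W(z)=\alpha' I+\alpha M_g\sum_{j<J}(I-M_0)^j+\alpha\sum_{l\ge1}z^lM_g(I-M_0)^{J+l-1}.$$
This series converges for $|z|<1/\rho$, and $W(1)=x$ by (6). Lemma 1 gives $\|W(z)-x\|\le C\rho^J$ for $|z|\le z_0$. Fix a constant $J\ge1$ for which this bound is at most $(1-u)^2/4$.

**Step 2: Size.** Let $|z|\le z_0$ and $|w|\le u$. Writing $x=\cos\theta$, we have
$$|1-2wx+w^2|=|1-we^{i\theta}|\,|1-we^{-i\theta}|\ge(1-u)^2.$$
By Step 1, the operator $I-2wW(z)+w^2I$ has an inverse of norm at most $2(1-u)^{-2}$. Also $\|I-wW(z)\|\le3$. Cauchy's estimate, applied to the generating function
$$\sum_kT_k(W)w^k=(I-wW)(I-2wW+w^2I)^{-1},$$
gives $\|T_k(W(z))\|\le6(1-u)^{-2}u^{-k}$. For admissible $p$, define
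$$F(z)=\sum_kp_kz^kT_k(W(z)).$$
Then $F(1)=p(x)$. Since $R^{-1}z_0u^{-1}\le u$, we have $\|F(z)\|\le12B(1-u)^{-3}$, whatever the degree of $p$.

**Step 3: Cost.** Regard the coefficients of these series as formal polynomials in the noncommuting letters $M_0,M_g,M_X,M_{\mathbb A}$. For a series $A=\sum_lA_lz^l$, put $|A|_\vartheta=\sum_l\vartheta^l|A_l|$, where $|A_l|$ is the absolute sum of the coefficients of $A_l$. This norm is submultiplicative.

Since $|(I-M_0)^j|=2^j$, the number $C_1=2|W|_{1/4}+1$ is a finite constant. The recurrence $T_{k+1}=2WT_k-T_{k-1}$ gives $|T_k(W)|_{1/4}\le C_1^k$. With $\vartheta=\min(1/4,1/C_1)$, it follows that $|F|_\vartheta\le B_1$. The coefficient of $z^l$ has degree at most $Jk+l$ in $T_k(W)$, and hence at most $Jl$ in $F$.

**Step 4: Truncation.** In the definition of $\Phi$, replace $T_k(x)$ by $T_k(W(z))$, or $p(x)$ by $F(z)$. We obtain $\Phi(z)=\sum_l\Phi_lz^l$ with $\Phi(1)=\Phi$.

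By Step 2, $|\Phi(z)|\le C^h$ for $|z|\le z_0$. Cauchy's estimate gives
$$\Big|\Phi-\sum_{l\le\Lambda}\Phi_l\Big|\le\frac{C^hz_0^{-\Lambda}}{z_0-1},$$
which is at most $\xi$ for some $\Lambda$ with $h\le\Lambda\le C(h+\log(1/\xi))$. By Step 3, the truncated sum combines prefix probabilities of length at most $C\Lambda$, with absolute coefficient sum at most $\vartheta^{-\Lambda}C^h$. It is found by multiplying series modulo $z^{\Lambda+1}$, whose coefficients have at most $4^{C\Lambda}$ terms. □

We now analyze Algorithm 1.

**Parameters.** Let $H=\lceil\kappa^{-1}\ln(3/\varepsilon)\rceil$ and $C_2=4(B_1+1)+1/\kappa$. Let $\xi$ be the largest number satisfying
$$2\xi\le\varepsilon/3,\qquad (1+B_1)^H\sqrt{4B_1C_2\,\xi/\kappa}\le\varepsilon/3.$$
Then $\xi\ge\varepsilon^{C}$. Let $L$ be the least integer with $\sum_{k>L}2BR^{-k}\le\xi$, and put $h=\max(H,2L)$. All of $H$, $L$ and $\Lambda$ are $O(\log(1/\varepsilon))$.

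By Hoeffding's inequality and a union bound, $\varepsilon^{-C}\log(2/\delta)$ records estimate all prefix probabilities of length at most $C\Lambda$ to within $\xi C^{-\Lambda}$, with probability at least $1-\delta$. On this event, every quantity in Lemma 2 is estimated to within $2\xi$. This holds simultaneously for all admissible $p$.

**Fitting the link.** A function that is analytic and bounded by $B$ on $E_R$ has Chebyshev coefficients of size at most $2BR^{-k}$ (Trefethen 2013, Theorem 8.1). Hence the degree-$L$ truncation $f^L$ of $f=\sum_{a\in Y}f_a$ is admissible, and $|f-f^L|\le\xi$ on $[-1,1]$.

The functional $\nu$ is a nonnegative measure of mass at most $1/\kappa$. For admissible $p$ of degree at most $L$, the residual $\hat\nu(T_jp)-\hat\nu_Y(T_j)$ is within $2(B_1+1)\xi$ of $\nu(T_j(p-f))$. Comparing the minimizer $p$ with $f^L$ gives
$$|\nu(T_j(p-f))|\le C_2\xi\qquad(j\le L).$$
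Consequently,
$$\nu\big((p-f)^2\big)=\nu\big((p-f^L)(p-f)\big)+\nu\big((f^L-f)(p-f)\big)\le2B_1C_2\xi+2B_1\xi/\kappa\le4B_1C_2\xi.$$

**The value.** As in (7),
$$V_H(p)=\mathbb E\Big[\mathbb I_{\{o=c,\ \tau\le H\}}\prod_{t\le\tau}\big(\mathbb I_{\{a_t\in X\}}+\mathbb I_{\{a_t=0\}}\,p(x(S_t))\big)\Big].$$
For both $p$ and $f$, each factor has absolute value at most $1+B_1$. Changing one factor at a time and applying the Cauchy–Schwarz inequality gives
$$|V_H(p)-V_H(f)|\le(1+B_1)^H\nu(|p-f|)\le\varepsilon/3.$$
The difference $V(X,Y)-V_H(f)$ is the probability of converting after period $H$ under the intervention. It is at most $(1-\kappa)^H\le\varepsilon/3$. Adding the estimation error $2\xi$, the output is within $\varepsilon$ of $V(X,Y)$. The linear program has $O(L)$ variables and constraints, so even enumerating its vertices takes only $\varepsilon^{-C}$ operations.

**Attribution.** Independently of the data, draw $O(\varepsilon^{-2}\log(2n/\delta))$ random orders for each of (2) and (3). By Hoeffding's inequality, all the sample averages are within $\varepsilon/2$ of their expectations with probability at least $1-\delta/2$. Each order involves $O(n)$ pairs $(X,Y)$. Run Algorithm 1 for all these pairs on the same records, with accuracy $\varepsilon/4$ and with failure probability $\delta/2$ divided equally among them. Enlarging $C$ gives the stated bounds. □

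## Appendix E: Proof of Theorem 4

In parts (a), (c) and (d), the actions are $0$, an inert action $g$, and one ad. The Shapley value of that ad equals the total lift. For the lower bounds we use the two-point argument. If two funnels have lifts more than $2\varepsilon$ apart and logs at total variation distance $D$, then accuracy $\varepsilon$ with probability $2/3$ requires at least $1/(3D)$ records.

**Part (a).** There are two states, and the initial state is uniform. After any action, the user exits with probability $1/2$ and otherwise moves to a uniformly random state. An exit after the ad is a conversion. An exit after $0$ or $g$ is a conversion with probability $0$ in state 1 and $y$ in state 2. Consider the following two funnels.

| | $(\beta^0,\beta^g)$ in state 1 | $(\beta^0,\beta^g)$ in state 2 | $y$ |
|---|---|---|---|
| First | $(0.2,\,0.1)$ | $(0.2,\,0.4)$ | $1/2$ |
| Second | $(0.3,\,0.3)$ | $(0.1,\,0.2)$ | $1$ |

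In each funnel the scores are distinct, and staying is exactly as likely as moving. The state is redrawn in every period, so the log depends only on the averages of $\beta^a$ and $c_a$ over the two states. These averages agree. However, $v(\emptyset)=y/2$ differs.

**Part (b).** Apply Proposition 1 to the two states. Inert actions remain inert. For small $t$, Assumption 3 still holds with a smaller $\gamma$. The derivative (5) is nonzero.

**Part (c).** We mix one state with a signed combination of other states that imitates its score up to degree $L$.

*Setup.* For $L\ge1$, let $x_j=\cos\frac{(2j+1)\pi}{2L+2}$ for $0\le j\le L$. The Lagrange weights for evaluation at $1$ are
$$\ell_j=\frac{1}{L+1}\Big(1+2\sum_{i=1}^LT_i(x_j)\Big).$$
Thus $|\ell_j|\le2$, and $\sum_j\ell_jp(x_j)=p(1)$ whenever $\deg p\le L$. Put $\Delta=1-x_0$, which is of order $L^{-2}$ and at most $1/(L+2)$. Put $\omega=\Delta^k/32$.

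The states are $0,\dots,L$ and an extra state $*$. State $j$ has score $r_j=(1+x_j)/2$ and propensities $(1,r_j,3-r_j)/4$. At $x=1$ this affine formula gives $\beta_\circ=(\frac14,\frac14,\frac12)$. State $*$ has score $1$. For a function $f$ on the states, write $\ell(f)=\sum_j\ell_jf(j)$.

*First funnel.* The law $\lambda$ is uniform, and state $*$ has propensities $\beta_*=(\frac14+\omega,\frac14+\omega,\frac12-2\omega)$. After any action, the user stays with probability $5/8$, is redrawn from $\lambda$ with probability $1/8$, and exits with probability $1/4$. She converts exactly when she exits from $*$. The lift is zero.

*Second funnel.* Let $Uf(*)=(4f(*)+\ell(f))/5$ and $Uf(j)=f(j)$. Put $\tilde\lambda=\lambda U^{-1}$, so that
$$\tilde\lambda_*=\frac{5/4}{L+2},\qquad \tilde\lambda_j=\frac{1-\ell_j/4}{L+2}.$$
The states $j$ behave as before, with $\tilde\lambda$ in place of $\lambda$. At $*$, put $\tilde\beta^a_*=(4\beta^a_*+\beta^a_\circ)/5$, $\tilde c_a(*)=\beta^a_*/5$, $\tilde q_a(*)=\beta^a_\circ/20$, and
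$$\tilde M_af(*)=\tfrac58\beta^a_*f(*)+\tfrac18(\beta^a_\circ-\beta^a_*)\,\ell(f)+\tfrac18\tilde\beta^a_*\,\tilde\lambda f.$$
The coefficient of $f(j)$ is at least $\frac18\big(\frac{1}{8(L+2)}-4\omega\big)\ge0$. The entries for action $a$, including the two exits, sum to $\tilde\beta^a_*$. The rows for $0$ and $g$ coincide, so $g$ is inert.

Both funnels satisfy the assumptions with $b=\kappa=1/4$, $d=1$ and $\gamma=1/2$. The link of the ad is $3-r$ plus a bump at $x=1$ of width $\Delta$ and height at most $16\omega$. A rescaled fixed smooth bump has its first $k$ derivatives bounded independently of $L$.

*The logs are close.* Suppose that $f(j)$ is a polynomial in $x_j$ of degree at most $L-1$. Then $\ell(\beta^af)=\beta^a_\circ\,\ell(f)$, and substitution gives $\tilde M_aUf=UM_af$. Moreover, $\tilde c_a=Uc_a$ and $\tilde q_a=Uq_a$. On the states $j$, the functions $c_a$ and $q_a$ have degree at most one, and each $M_a$ raises the degree by at most one. By (1), all records of length at most $L$ have the same probability in both funnels. Hence $D\le(3/4)^L$.

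*The lifts differ.* In the second funnel under the logging policy, a surviving user's state has law $\tilde\lambda$ in every period. Therefore $\tilde v(\mathcal N)=\frac45\tilde\lambda_*=1/(L+2)$.

Without ads, all states $j$ have the same conversion probability $y=\tilde v(\emptyset)/3$. The conversion probability $y_*$ at $*$ satisfies
$$\tilde\beta^0_*y_*=\tfrac58\beta^0_*y_*-\tfrac18\omega y+\tfrac38\tilde\beta^0_*y+\tfrac15\beta^0_*.$$
Since $\tilde\beta^0_*=\beta^0_*-\omega/5$, this gives $y_*-y=8\beta^0_*/(15\beta^0_*-8\omega)$. From $\tilde v(\emptyset)=y+\tilde\lambda_*(y_*-y)$ we obtain
$$\tilde v(\emptyset)=\frac1{L+2}\cdot\frac{15\beta^0_*}{15\beta^0_*-8\omega}.$$
The two lifts thus differ by at least $\omega/(L+2)=\Omega(L^{-2k-1})$. Taking $L$ to be a small multiple of $\varepsilon^{-1/(2k+1)}$ proves the claim.

**Part (d).** Take states $1,\dots,L$, with entry at $1$ and propensities $(\frac14,\frac14,\frac12)$ everywhere. The ad makes the user quit. After $0$ or $g$, she stays with probability $2(1-\kappa)/3$, advances with probability $(1-\kappa)/3$, and otherwise quits. Advancing from $L$ is a conversion in one funnel and a quit in the other. Both satisfy the assumptions with $d=1$, $\gamma=1/6$ and $B=4$.

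The second funnel has zero lift. In the first,
$$v(\emptyset)=\Big(\frac{1-\kappa}{1+2\kappa}\Big)^L\ge e^{-4\kappa L},\qquad v(\mathcal N)=\Big(\frac{1-\kappa}{4+2\kappa}\Big)^L\le\min\big(4^{-L},\,v(\emptyset)/2\big).$$
The lifts differ by at least $e^{-4\kappa L}/2$, while $D=v(\mathcal N)\le4^{-L}$. Choose the largest $L$ with $e^{-4\kappa L}>4\varepsilon$. Since $\ln4>4/3$, we get $1/(3D)=\Omega(\varepsilon^{-1/(3\kappa)})$. □
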